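# ON GENERALIZED BESSEL INEQUALITIES FOR LIPSCHITZ FUNCTIONS OF TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An elliptic problem $Au=b$ in two variables can be treated by choosing $u_n=\sum_{i\le n}a_{n,i}\varphi_i$ to minimize the largest residual on a finite grid. Daniel [7, Section 4.III] proved that this method converges, for Lipschitz $b$ and $4n$ grid points, under three requirements on the functions $\psi_i=A\varphi_i$. Their Lipschitz constants must grow slowly, their combinations must approximate $b$, and they must do so with bounded sums $\sum_i|a_{n,i}|$. He called the last property a generalized Bessel inequality, knew of no general result of that kind, and asked for one.

In this note we find, up to constant factors, the best such inequality that any choice of functions can give. Suppose that $n$ functions of norm at most one are to approximate every $b$ in the unit Lipschitz ball of a smooth bounded plane domain within $\varepsilon$, where $Kn^{-1/2}\le\varepsilon\le\frac12$ and $K$ depends on the domain. Then the least possible bound for the coefficient sums has the exact order

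$$\Big(1+\log\frac{\log 8n}{\log 8n\varepsilon^2}\Big)^{1/2},$$

in the uniform norm as well as in the mean square norm. Thus the optimal accuracy $n^{-1/2}$ costs sums of order $\sqrt{\log\log n}$. If the sums are held below a large constant $C$, the best worst-case accuracy is $n^{-1/2+\delta}$, with $\log(1/\delta)$ of order $C^2$.

A single sequence attains these bounds and meets all three of Daniel's requirements for every Lipschitz $b$. It is highly redundant. By contrast, a sequence which satisfies the ordinary Bessel inequality fails the generalized one for some Lipschitz $b$, however slow a convergence we accept.

## 2. RANDOM POINTS IN AN INTERSECTION OF SLABS

For a lower bound we need a linear functional which is small on every $\psi_i$ and large on some Lipschitz function. We first construct its coordinates. In Euclidean space, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $e_1,e_2,\dots$ are the coordinate vectors.

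**Definition 2.1** Let $v_1,\dots,v_n\in\mathbb R^N$ and $0<t_k\le1$ for $1\le k\le N$. A random vector $X\in\mathbb R^N$ is a *test vector with variances $t_k$* if:

1) $|\langle X,v_i\rangle|\le1$ for all $i$, almost surely;

2) $\mathbb E\langle X,y\rangle^2\le\sum t_ky_k^2$ and $\mathbb E\langle X,y\rangle^4\le3(\sum t_ky_k^2)^2$ for all $y\in\mathbb R^N$;

3) $\mathbb E\sum w_kX_k^2\ge\frac1{13}\sum w_kt_k$ whenever $w_1\ge\dots\ge w_N\ge0$.

**Proposition 2.1** If $N\le n$ and $|v_i|\le1$ for all $i$, there is a test vector with variances

$$t_k=\frac1{2\log(8n/k)}.$$

It satisfies 3) with $\frac12$ in place of $\frac1{13}$.

Proof: Put $t_0=0$. For $t_{l-1}\le t<t_l$ let $F_t$ be the span of $e_l,\dots,e_N$. Let $B$ be a standard Brownian motion in $\mathbb R^N$. Define a process by $X(0)=0$ and $dX=P_t\,dB$, where $P_t$ is the orthogonal projection onto

$$F_t\cap\{v_i:i\in I_t\}^\perp,\qquad I_t=\{i:|\langle X(t),v_i\rangle|=1\}.$$

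Once $i$ enters $I_t$, the number $\langle X(t),v_i\rangle$ stays fixed. Hence $P_t$ changes at most $n+N$ times, and the process is obtained by joining finitely many projected Brownian motions at stopping times. We take $X=X(t_N)$, which satisfies 1).

Fix $y$, and put $Y_t=\langle X(t),y\rangle$ and $q(t)=\sum_k\min(t,t_k)y_k^2$. Then $Y$ is a continuous martingale whose quadratic variation has derivative $|P_ty|^2\le q'(t)$. By Itô's formula,

$$\mathbb EY_t^2\le q(t),\qquad \mathbb EY_t^4\le6\int_0^tq\,q'\,ds=3q(t)^2.$$

This proves 2).

We also have $\mathbb Ee^{\theta Y_t}\le e^{\theta^2q(t)/2}$ for real $\theta$. For $y=v_i$ we have $q(t)\le t$, so $\mathbb P(i\in I_t)\le2e^{-1/(2t)}$. The expected size of $I_{t_l}$ is therefore at most $l/4$. With probability at least $\frac34$, this set has at most $l-1$ members.

On that event, for $t_{l-1}\le t<t_l$, the range of $P_t$ has codimension at most $l-1$ in $F_t$. The numbers $p_k=|P_te_k|^2$ then lie in $[0,1]$ and satisfy $\sum_{k\ge l}(1-p_k)\le l-1$. Since the $w_k$ are nonincreasing, $\sum_kw_kp_k\ge\sum_{k\ge2l-1}w_k$. Consequently

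$$\mathbb E\sum_kw_kX_k^2=\mathbb E\int_0^{t_N}\sum_kw_k|P_te_k|^2\,dt\ \ge\ \frac34\sum_l(t_l-t_{l-1})\sum_{k\ge2l-1}w_k=\frac34\sum_kw_kt_{\lceil k/2\rceil}.$$

Finally $t_{\lceil k/2\rceil}\ge1/(2\log(16n/k))\ge\frac34t_k$, and $\frac9{16}>\frac12$. Q.E.D.

A random walk which sticks to the faces it meets is the device of Lovett and Meka [13]. What we have added is the stopping of each coordinate at its own time $t_k$, which makes the bounds 2) and 3) match at all scales at once.

Remark. Suppose that an ellipsoid with semiaxes $\sigma_1\ge\dots\ge\sigma_N>0$, along the coordinate axes, lies in the convex hull of $\pm v_1,\dots,\pm v_n$, where $|v_i|\le 1$. Then 1) gives $\sum\sigma_k^2X_k^2\le1$, and hence

$$\sum_k\frac{\sigma_k^2}{\log(8n/k)}\le4.$$

The volume estimates of Carl and Pajor [6] and Gluskin [8] bound each dyadic block of this sum separately. The theorem of Nemirovski, Roos and Terlaky [16] bounds the sum with every denominator replaced by $\log 8n$. Our problem corresponds to $\sigma_k^2$ proportional to $1/k$, where both of these earlier bounds give only a constant.

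**Proposition 2.2** If $\sum_i\langle v_i,y\rangle^2\le|y|^2$ for all $y$, there is a test vector with variances $t_k=1$. Here $n$ and $N$ are arbitrary.

Proof: Let $\gamma(s)=\max(1-s^2,0)^4$, and give $X$ the density $\rho$ proportional to $e^{-|x|^2/2}\prod_i\gamma(\langle x,v_i\rangle)$. Then 1) holds.

We use two facts. Marginals of log-concave functions are log-concave [17]. Also, multiplying a density on the line by a nonincreasing function of $|s|$, and renormalizing, cannot increase the mean of a nondecreasing function of $|s|$. For $|y|=1$, the density of $\langle X,y\rangle$ is $e^{-s^2/2}$ times an even log-concave function, so 2) follows.

Similarly, for $v_i\ne0$ the density of $\langle X,v_i\rangle$ is $\gamma$ times an even log-concave function. With $\beta(s)=-(\log\gamma)''(s)=8(1+s^2)/(1-s^2)^2$ we obtain

$$\mathbb E\beta(\langle X,v_i\rangle)\le\int_{-1}^1\beta\gamma\,ds\Big/\int_{-1}^1\gamma\,ds=12.$$

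Write $\Phi=-\log\rho$ where $\rho>0$. The function $\rho$ is of class $C^2$ and decreases rapidly together with its derivatives. Hence $\int x_k\partial_k\rho=-1$ and $\int\partial_k^2\rho=0$, which give

$$\mathbb E(X_k\partial_k\Phi)=1,\qquad \mathbb E(\partial_k\Phi)^2=\mathbb E\,\partial_k^2\Phi\le1+12\sum_i\langle v_i,e_k\rangle^2\le13.$$

The Schwarz inequality yields $\mathbb EX_k^2\ge\frac1{13}$, and 3) follows. Q.E.D.

The last step is the Cramér–Rao inequality. For tight frames, Ball and Prodromou [3] found, with the sharp constant, one point of the intersection of slabs at which a given quadratic form is large. We need a random point because of the fourth moments in 2).

## 3. LOWER BOUNDS FOR THE COEFFICIENT SUMS

Let $D$ be a bounded domain in the plane. We normalize area so that $D$ has measure one; thus $\|f\|_2\le\|f\|_\infty$. Let $\mathcal L$ be the set of real functions $b$ on $\bar D$ with $\|b\|_\infty\le1$ and Lipschitz constant $\operatorname{Lip}b\le1$. The letters $c$ and $K$ denote positive constants which depend only on $D$ and may change from line to line.

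**Definition 3.1** Let $q=2$ or $q=\infty$. Functions $\psi_1,\dots,\psi_n$ form an *$(\varepsilon,C)$-system in $L_q$* if $\|\psi_i\|_q\le1$ for all $i$ and, for each $b\in\mathcal L$, there are real numbers $a_i$ with

$$\Big\|b-\sum_{i=1}^na_i\psi_i\Big\|_q\le\varepsilon,\qquad\sum_{i=1}^n|a_i|\le C.$$

Remark. The $\psi_i$ may be linearly dependent, and the $a_i$ may depend on $b$ in any manner. An $(\varepsilon,C)$-system in $L_\infty$ is also one in $L_2$. Some normalization is needed, since otherwise the sums could be reduced by rescaling; unnormalized functions are treated in Section 5.III.

Fix a closed square $S\subset D$ of diameter at most one. Let $\eta_1,\eta_2,\dots$ be the nonconstant products of cosines which are the Neumann eigenfunctions of $-\Delta$ on $S$. We take them orthonormal, with eigenvalues $\mu_1\le\mu_2\le\cdots$. Then

$$ck\le\mu_k\le Kk,\qquad|\nabla\eta_k|^2\le K\mu_k.$$

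Given $\psi_1,\dots,\psi_n$ and $N$, put $v_i=(\int_S\psi_i\eta_k)_{k\le N}$. Note that $|v_i|\le\|\psi_i\|_2$.

**Proposition 3.1** Let $\psi_1,\dots,\psi_n$ be an $(\varepsilon,C)$-system in $L_2$, and suppose that the $v_i$ have a test vector with variances $t_k$. Then

$$C+\varepsilon\sqrt N\ge c\Big(\sum_{k=1}^N\frac{t_k}k\Big)^{1/2}.$$

Proof: Let $X$ be the test vector, and put

$$\xi=\sum_kX_k\eta_k,\qquad G=\sum_k\frac{X_k}{\mu_k}\eta_k,\qquad V=\sum_k\frac{t_k}{\mu_k}.$$

A function on $S$ with Lipschitz constant one, after subtraction of a constant, extends to a member of $\mathcal L$. Moreover $\int_S\xi=0$, $\int_S\xi^2=|X|^2$ and $|\int_S\xi\psi_i|\le1$. Green's formula and Definition 3.1 therefore give, for every Lipschitz $b$ on $S$,

$$\int_S\nabla G\cdot\nabla b=\int_S\xi b\le(C+\varepsilon|X|)\operatorname{Lip}b.\tag{3.1}$$

Let $M$ be the Hardy–Littlewood maximal function of $|\nabla G|$, the latter being extended by zero outside $S$. Then $|\nabla G|\le M$ almost everywhere, $\int_SM^4\le K\int_S|\nabla G|^4$, and

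$$|G(x)-G(y)|\le K|x-y|\,(M(x)+M(y))\qquad(x,y\in S).$$

This last standard inequality follows by comparing both values with the mean of $G$ over a subsquare of side at most $|x-y|$ containing $x$ and $y$.

Thus for each $\lambda>0$ there is a function $b$ with $\operatorname{Lip}b\le K\lambda$ which equals $G$ where $M\le\lambda$. Almost everywhere on that set, $\nabla b=\nabla G$. Almost everywhere on the rest of $S$,

$$|\nabla G\cdot(\nabla G-\nabla b)|\le M^2+K\lambda M\le K\lambda^{-2}M^4.$$

From (3.1) we obtain

$$\int_S|\nabla G|^2\le K\lambda(C+\varepsilon|X|)+K\lambda^{-2}\int_S|\nabla G|^4.\tag{3.2}$$

We now take expectations. By 3) with $w_k=1/\mu_k$, the left side has mean at least $V/13$. Each partial derivative of $G$ at a given point has the form $\langle X,y\rangle$ with $y_k^2\le K/\mu_k$, so 2) gives $\mathbb E|\nabla G(x)|^4\le KV^2$. It also gives $\mathbb E|X|\le\sqrt N$. Hence

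$$V/13\le K\lambda(C+\varepsilon\sqrt N)+K\lambda^{-2}V^2.$$

Choose $\lambda^2$ to be so large a constant multiple of $V$ that the last term is at most $V/26$. Then $C+\varepsilon\sqrt N\ge c\sqrt V$. Q.E.D.

The truncation of a random potential in (3.2) is the method by which Ambrosio, Stra and Trevisan [2] recovered the lower bound of Ajtai, Komlós and Tusnády [1] for matchings in the plane.

For $n^{-1/2}\le\varepsilon\le1$ we write

$$\ell(n,\varepsilon)=\log\frac{\log8n}{\log8n\varepsilon^2}.$$

Our main lower bound is the following.

**Theorem 3.1** Let $n^{-1/2}\le\varepsilon\le1$. Every $(\varepsilon,C)$-system of $n$ functions in $L_2$ satisfies $C+1\ge c\sqrt{\ell(n,\varepsilon)}$. If also $\varepsilon\le\frac12$, then

$$C\ge c\sqrt{1+\ell(n,\varepsilon)}.$$

Proof: Apply Propositions 2.1 and 3.1 with $N=\lfloor\varepsilon^{-2}\rfloor\le n$. The function $x\log(8n/x)$ increases on $[1,n]$, so

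$$\sum_{k=1}^N\frac1{k\log(8n/k)}\ge\int_1^{\varepsilon^{-2}}\frac{dx}{x\log(8n/x)}=\ell(n,\varepsilon).$$

This proves the first assertion. Taking $b=1$ in Definition 3.1 shows that $C\ge1-\varepsilon$, and the second follows. Q.E.D.

**Definition 3.2** A finite or infinite sequence $\psi_i$ is a *Bessel sequence* if $\sum_i(\int_Df\psi_i)^2\le\|f\|_2^2$ for all $f\in L_2$.

Orthonormal systems have this property. So do Riesz bases and frames, after multiplication by a constant.

**Theorem 3.2** Let $0<\varepsilon\le1$. If an $(\varepsilon,C)$-system in $L_2$ is a Bessel sequence, then $C+1\ge c\sqrt{\log(1/\varepsilon)}$, whatever the number of its members.

Proof: Taking $f=\sum y_k\eta_k$ on $S$ and $f=0$ elsewhere, we see that $\sum_i\langle v_i,y\rangle^2\le|y|^2$. Apply Propositions 2.2 and 3.1 with $N=\lfloor\varepsilon^{-2}\rfloor$. Q.E.D.

Lipschitz continuity is the critical smoothness for Bernstein's theorem on absolute convergence in two variables. Divergence of trigonometric series at the critical smoothness was shown by Wainger [18], and general orthonormal systems were studied by Mityagin [14] and Bochkarev [5]. For continuously differentiable functions of several variables, see Kwapień and Pełczyński [11], Kashin and Meleshkina [9], and Kislyakov [10]. We claim no novelty for the bare fact of divergence in orthonormal systems. In that setting the coefficients are linear functionals of $b$, whereas Theorem 3.1 allows arbitrary functions and the best choice of coefficients. We show next that its much smaller bound is attained.

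## 4. A SEQUENCE ATTAINING THE BOUND

From now on we assume that $\bar D$ is bi-Lipschitz homeomorphic to a finite union of closed squares of a square lattice. This holds for every bounded plane domain with smooth boundary.

We also fix $H\ge1$ and let the constants depend on it. A finite subset of $\bar D$ is an *$n$-grid* if every point of $\bar D$ is within $Hn^{-1/2}$ of it. If $H$ is large enough, there are $n$-grids of $4n$ points for every $n$.

**Proposition 4.1** For integers $m,r\ge1$ there is a set $W(m,r)\subset\{-1,1\}^m$, with at most $Km2^r$ members, such that every $y\in\mathbb R^m$ has a representation

$$y=\sum_{w\in W(m,r)}a_ww,\qquad\sum|a_w|\le2\max\big(|y|_\infty,\ |y|/\sqrt r\big).$$

Proof: By homogeneity, it suffices that the convex hull of $W(m,r)$ contain every $y$ with $|y|_\infty\le\frac12$ and $|y|^2\le r/4$. For such a $y$, let $w$ be a random sign vector with independent coordinates and mean $y$. Its density with respect to the uniform measure on $\{-1,1\}^m$ has mean square $\prod(1+y_k^2)\le e^{r/4}$.

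For $|x|=1$, the variable $Z=\langle w-y,x\rangle$ has mean zero, variance between $\frac34$ and $1$, and fourth moment at most $K$. Hölder's inequality gives $\mathbb E\max(Z,0)=\frac12\mathbb E|Z|\ge c$. Hence $\mathbb P(Z\ge0)\ge c_0$ for an absolute constant $c_0>0$. By the Schwarz inequality, every closed half-space containing $y$ has uniform measure at least $\delta=c_0^2e^{-r/4}$.

We use the net theorem in the form given in [4]. For a probability measure on a finite set and a family of subsets of Vapnik–Chervonenkis dimension at most $d$, some set of at most $Kd\delta^{-1}\log(2/\delta)$ points meets every member of measure at least $\delta$. For half-spaces we may take $d=m+1$. The resulting set $W(m,r)$ has at most $Km2^r$ members. It meets every closed half-space containing $y$, so $y$ cannot be separated from its convex hull. Q.E.D.

An inclusion of this form is due to Litvak, Pajor, Rudelson and Tomczak-Jaegermann [12], and the use of the net theorem for such purposes appears in Naszódi [15]. We have given a proof in order to cover all $m$ and $r$.

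Let $\Gamma_j=2^{-j}\mathbb Z^2/\mathbb Z^2$, a set of $4^j$ nodes. Let $U_j$ be the space of continuous functions, of period one in each variable, which are bilinear on the cells of $\Gamma_j$. These spaces increase with $j$. The next proposition is a multilevel estimate of a familiar kind.

**Proposition 4.2** Let $b$ be periodic, with $\|b\|_\infty\le1$ and $\operatorname{Lip}b\le1$. There are $s_j\in U_j$, $j\ge0$, with $\|b-s_j\|_\infty\le K2^{-j}$ and with the following property. If $s_{-1}=0$ and $y_j$ is the vector of values of $s_j-s_{j-1}$ on $\Gamma_j$, then

$$|y_j|_\infty\le K2^{-j},\qquad\sum_j|y_j|^2\le K.$$

Proof: Let $\chi$ be a smooth, real, even function supported in $(-\frac12,\frac12)^2$ and equal to one near the origin. Let $f_j$ have the Fourier coefficients $\chi(2^{-j}k)\hat b(k)$. It is the convolution of $b$ with a rescaled, rapidly decreasing kernel of integral one, so $\|b-f_j\|_\infty\le K2^{-j}$. Let $s_j\in U_j$ interpolate $f_j$ on $\Gamma_j$. The bounds on $\|b-s_j\|_\infty$ and $|y_j|_\infty$ follow at once.

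Let $j\ge1$ and $p\in\Gamma_j$, and let $\sigma\in\{0,1\}^2$ give the parities of the coordinates of $2^jp$. Then $s_{j-1}(p)$ is the average of $f_{j-1}$ at the points $p+2^{-j}(\pm\sigma_1,\pm\sigma_2)$. Thus $y_j(p)$ is the value at $p$ of the trigonometric polynomial with coefficients $\omega_\sigma(2^{-j}k)\hat b(k)$, where

$$\omega_\sigma(z)=\chi(z)-\chi(2z)\cos(2\pi\sigma_1z_1)\cos(2\pi\sigma_2z_2).$$

We have $|\omega_\sigma(z)|\le K|z|^2$, and the frequencies which occur are distinct modulo $2^j$. Parseval's identity on $\Gamma_j$, used for each of the four values of $\sigma$, gives

$$|y_j|^2\le K4^{-j}\sum_{|k|\le2^j}|k|^4|\hat b(k)|^2.$$

The sum over $j\ge1$ is at most $K\sum_k|k|^2|\hat b(k)|^2\le K\|\nabla b\|_2^2\le K$. Q.E.D.

**Theorem 4.1** There is a sequence $\psi_1,\psi_2,\dots$ of Lipschitz functions on $\bar D$ such that, for every $n$:

1) if $n^{-1/2}\le\varepsilon\le1$, then $\psi_1,\dots,\psi_n$ form a $\big(K\varepsilon,\ K\sqrt{1+\ell(n,\varepsilon)}\big)$-system in $L_\infty$;

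2) $\Lambda_n=\max_{i\le n}\operatorname{Lip}\psi_i\le K\sqrt{n/\log\log8n}$;

3) if $p$ is a linear combination of $\psi_1,\dots,\psi_n$, then $\|p\|_\infty$ is at most twice the maximum of $|p|$ on any $n$-grid.

Proof: A bi-Lipschitz change of variables preserves uniform norms, and changes Lipschitz constants and distances by bounded factors. We may therefore suppose that $\bar D\subset[\frac14,\frac34]^2$ is a union of cells of some $\Gamma_{j_0}$. Each function to be approximated then has a periodic extension with uniform norm and Lipschitz constant at most $K$. Proposition 4.2 applies to it, with different constants.

For $\nu\ge1$ and $0\le j<\nu$ put

$$\theta_\nu=\sqrt{1+\log\nu},\qquad\alpha_{\nu,j}=\min(1,2^{\nu-j}/\theta_\nu).$$

The $\nu$-th *block* consists of the functions in $U_j$ with nodal values $\alpha_{\nu,j}w$, where $w\in W(4^j,\nu-j)$ and $0\le j<\nu$. Their number is at most $K\sum_{j<\nu}4^j2^{\nu-j}\le K4^\nu$. We repeat members until the block has exactly $Q4^\nu$ terms, where $Q$ is a large integer fixed below. Our sequence lists the blocks in order.

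Every member of block $\nu$ is bounded by one and has Lipschitz constant at most $K2^\nu/\theta_\nu$. If $n<4Q$, the first $n$ functions are constants and $\varepsilon\ge(4Q)^{-1/2}$, so all three assertions are trivial. Otherwise let $\nu$ be the last block completely contained among the first $n$ terms. Then

$$Q4^\nu\le n\le6Q4^\nu.$$

Only blocks up to $\nu+1$ occur among these terms, and 2) follows.

For 3), note that $p\in U_\nu\subset U_{j_1}$, where $j_1=\max(\nu,j_0)$. Replace by zero its values at the nodes of $\Gamma_{j_1}$ outside $\bar D$. This does not change $p$ on $\bar D$, and the new function has Lipschitz constant at most $4\cdot2^{j_1}\max_{\bar D}|p|$. Hence

$$\max_{\bar D}|p|\le\max_{\rm grid}|p|+K_*2^\nu Hn^{-1/2}\max_{\bar D}|p|,$$

where $K_*$ depends only on $D$. We choose $Q\ge(2K_*H)^2$, and 3) follows.

For 1), define the integer $r\ge1$ by $2^{r-1}\le\varepsilon\sqrt n<2^r$. If $r>\nu$, then $\varepsilon\ge(6Q)^{-1/2}$ and zero coefficients suffice. Otherwise put $J=\nu-r$ and approximate $b$ by $s_J$, with error at most $K2^{-J}\le K\varepsilon$.

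Expand each $s_j-s_{j-1}$, $j\le J$, in the members of block $\nu$ by Proposition 4.1. Since $1/\alpha_{\nu,j}\le1+\theta_\nu2^{j-\nu}$, Proposition 4.2 and the Schwarz inequality give

$$\sum|a_i|\le2\sum_{j=0}^J(1+\theta_\nu2^{j-\nu})\Big(|y_j|_\infty+\frac{|y_j|}{\sqrt{\nu-j}}\Big)\le K\Big[1+\Big(\sum_{k=r}^\nu\frac1k\Big)^{1/2}+\theta_\nu2^{-r}\Big].$$

Both $\sum_{k=r}^\nu1/k$ and $\theta_\nu^24^{-r}$ are at most $2+\log(\nu/r)$. Finally, $\nu\le\log8n$ and $\log8n\varepsilon^2\le4r$, so that $\log(\nu/r)\le\log4+\ell(n,\varepsilon)$. Q.E.D.

The two bounds together give the result announced in Section 1.

**Theorem 4.2** There is a constant $K_0$ with the following property. Let $q=2$ or $q=\infty$, and let $K_0n^{-1/2}\le\varepsilon\le\frac12$. The infimum of those $C$ for which there is an $(\varepsilon,C)$-system of $n$ functions in $L_q$ lies between

$$c\sqrt{1+\ell(n,\varepsilon)}\qquad\text{and}\qquad K\sqrt{1+\ell(n,\varepsilon)}.$$

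Proof: The lower bound is Theorem 3.1. For the upper bound, let $K_0\ge1$ be the constant in part 1) of Theorem 4.1, and apply that part with $\varepsilon'=\varepsilon/K_0$. Since $\log8n\varepsilon^2=\log8n\varepsilon'^2+2\log K_0$ and $n\varepsilon'^2\ge1$, we have $\ell(n,\varepsilon')\le\ell(n,\varepsilon)+K$. Q.E.D.

## 5. APPLICATIONS

### I. A Single Right-Hand Side.

In [7] the bound on the sums is allowed to depend on $b$. The following obstructions remain in that setting.

**Theorem 5.1** Let $\psi_1,\psi_2,\dots$ satisfy $\|\psi_i\|_2\le1$.

1) Let $\varepsilon_n\ge n^{-1/2}$ be given, with $\varepsilon_n=n^{-1/2+o(1)}$. There is a $b\in\mathcal L$ such that $\|b-\sum_{i\le n}a_{n,i}\psi_i\|_2=O(\varepsilon_n)$ implies $\sup_n\sum_i|a_{n,i}|=\infty$.

2) If the $\psi_i$ form a Bessel sequence, there is a $b\in\mathcal L$ such that $\|b-\sum_{i\le n}a_{n,i}\psi_i\|_2\to0$ implies $\sup_n\sum_i|a_{n,i}|=\infty$.

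Proof: For 1), consider the continuous seminorms

$$\pi_n(b)=\inf_a\Big\{\sum_{i\le n}|a_i|+\varepsilon_n^{-1}\Big\|b-\sum_{i\le n}a_i\psi_i\Big\|_2\Big\}$$

on the Banach space of Lipschitz functions. If the assertion were false, they would be bounded at each $b$. By uniform boundedness there would be a $C\ge1$ with $\pi_n<C$ on $\mathcal L$ for all $n$. The first $n$ functions would then form a $(C\varepsilon_n,C)$-system. Since $\ell(n,C\varepsilon_n)\to\infty$, this contradicts Theorem 3.1.

For 2), let $\mathcal H$ be the closed convex hull of the $\pm\psi_i$ in $L_2$. If the assertion were false, the integer multiples of $\mathcal H$ would cover the space of Lipschitz functions. Baire's theorem, with convexity and symmetry, would give $\mathcal L\subset C\mathcal H$ for some $C$. Since $\mathcal L$ is compact in $L_2$, for every $\varepsilon>0$ some initial segment of the sequence would be an $(\varepsilon,C)$-system. This contradicts Theorem 3.2. Q.E.D.

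### II. The Discrete Chebyshev Method.

Let $A$ be a linear elliptic operator of second order. We assume that for every Lipschitz $\psi$ the problem $A\varphi=\psi$, $\varphi=0$ on $\partial D$, has a solution in $C^2(\bar D)$. We also assume the estimate $\|\varphi\|_\infty\le K_A\|A\varphi\|_\infty$ for such solutions. These are the usual consequences of Schauder's theory and the maximum principle.

Let functions $\varphi_i$ vanishing on $\partial D$ be given, with $A\varphi_i$ continuous, together with a grid and a number $C$. Following [7], let $\hat u_n=\sum_{i\le n}a_{n,i}\varphi_i$ minimize the maximum of $|Au_n-b|$ over the grid, subject to $\sum|a_{n,i}|\le C$. Let $R_n(C)$ be the supremum of $\|A\hat u_n-b\|_\infty$ over all $b\in\mathcal L$ and all such minimizers.

**Theorem 5.2** 1) If $\|A\varphi_i\|_\infty\le1$ for all $i$, then for every grid, every $n$ and every $C\ge1$,

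$$R_n(C)\ge c\,n^{-1/2+\exp(-KC^2)}.$$

2) If $A\varphi_i=\psi_i$ is the sequence of Theorem 4.1, then for every $n$, every $n$-grid and every $C\ge K$,

$$R_n(C)\le K\,n^{-1/2+\exp(-cC^2)}.$$

Proof: Write $R=R_n(C)$. For 1), choose $n+1$ points $x_k$ of $S$ at mutual distances at least $d=cn^{-1/2}$. Some functional $f\mapsto\sum\gamma_kf(x_k)$ with $\sum|\gamma_k|=1$ annihilates $A\varphi_1,\dots,A\varphi_n$. There is a $b\in\mathcal L$ with $b(x_k)=\frac d2\operatorname{sign}\gamma_k$, and hence $R\ge d/2$.

If $R\ge1$, there is nothing more to prove. Otherwise put $\varepsilon=\max(R,n^{-1/2})$, so that $R\ge c\varepsilon$. The functions $A\varphi_1,\dots,A\varphi_n$ form an $(\varepsilon,C)$-system, and Theorem 3.1 gives $\ell(n,\varepsilon)\le KC^2$. That is,

$$8n\varepsilon^2\ge(8n)^{\exp(-KC^2)}.$$

Taking square roots and enlarging $K$ proves 1).

For 2), let $K_0$ be the constant in part 1) of Theorem 4.1, and suppose that $C^2\ge2K_0^2$. Put $\delta=\exp(-C^2/(2K_0^2))<\frac12$ and $\varepsilon=n^{-1/2+\delta}$. Then $\log8n\varepsilon^2\ge\delta\log8n$, and so $K_0\sqrt{1+\ell(n,\varepsilon)}\le C$.

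Each $b\in\mathcal L$ is therefore within $K_0\varepsilon$ of a combination $p$ whose coefficients satisfy the constraint. By minimality, $|A\hat u_n-b|\le K_0\varepsilon$ on the grid, so $|A\hat u_n-p|\le2K_0\varepsilon$ there. Part 3) of Theorem 4.1 gives $\|A\hat u_n-p\|_\infty\le4K_0\varepsilon$. Thus $R\le5K_0\varepsilon$. Q.E.D.

Remark. Since $C$ may depend on $n$, a worst-case residual $O(n^{-1/2})$ requires $C$ of order at least $\sqrt{\log\log n}$, and that order suffices. In case 2) the error in the solution is at most $K_AR_n(C)$. Moreover, if $h_n$ is the largest distance from a point of $\bar D$ to the grid, then $h_n\Lambda_n\to0$ by Theorem 4.1. Hence all three requirements of [7] hold for every Lipschitz $b$, with $C$ proportional to $\max(\|b\|_\infty,\operatorname{Lip}b)$.

Remark. Part 2) is an existence statement, since each $\varphi_i$ is obtained by solving a boundary value problem. We have not determined the best constants in the two exponents.

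### III. Functions of Arbitrary Size.

The argument of [7] does not normalize the $\psi_i$. It bounds the residual between grid points by means of $h_n\sum|a_i|\operatorname{Lip}\psi_i$, and $h_n\ge cn^{-1/2}$ for a grid of $4n$ points. The best rate obtainable from this quantity and the approximation error can also be found.

**Theorem 5.3** Let $\psi_1,\dots,\psi_n$ be any Lipschitz functions. Suppose that every $b\in\mathcal L$ can be approximated uniformly within $\varepsilon>0$ by a combination with $\sum|a_i|\operatorname{Lip}\psi_i\le T$. Then

$$\varepsilon+n^{-1/2}T\ge c\,(n\log2n)^{-1/4}.$$

The sequence of Theorem 4.1 attains this order.

Proof: We may assume that $\varepsilon$ is small. Choose $m\ge c\varepsilon^{-2}$ pairs of points $x_k,x_k'$ in $S$ with $|x_k-x_k'|=4\varepsilon$, all $2m$ points being at least $4\varepsilon$ apart. For signs $\sigma_k$ put

$$\zeta(f)=\sum_k\sigma_k\big(f(x_k)-f(x_k')\big).$$

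By the standard bound for the expected maximum of $n$ sums with random signs, the signs can be chosen so that

$$|\zeta(\psi_i)|\le4\varepsilon\sqrt{2m\log2n}\,\operatorname{Lip}\psi_i\qquad(1\le i\le n).$$

There is a $b\in\mathcal L$ with $b(x_k)=2\varepsilon\sigma_k=-b(x_k')$. Applying $\zeta$ to $b$ and to its approximation gives

$$4m\varepsilon\le2m\varepsilon+4\varepsilon T\sqrt{2m\log2n}.$$

Hence $\varepsilon T\ge c/\sqrt{\log2n}$, and the inequality of the arithmetic and geometric means gives the lower bound.

For the upper bound, let $n$ be large. In the proof of Theorem 4.1 take $J$ with $2^J$ within a factor two of $(n\log n)^{1/4}$. Then $\nu-J\ge c\log n$, and the error of $s_J$ is at most $K2^{-J}$. A function of level $j$ in block $\nu$ has Lipschitz constant at most $K2^j\alpha_{\nu,j}$, so

$$\sum|a_i|\operatorname{Lip}\psi_i\le K\sum_{j\le J}2^j\Big(|y_j|_\infty+\frac{|y_j|}{\sqrt{\nu-j}}\Big)\le K\Big(J+1+\frac{2^J}{\sqrt{\log n}}\Big).$$

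Thus we may take both $\varepsilon$ and $n^{-1/2}T$ to be at most $K(n\log n)^{-1/4}$. Q.E.D.

## REFERENCES

1. Ajtai, M., Komlós, J., Tusnády, G., "On optimal matchings," Combinatorica, Vol. 4 (1984), 259-264.

2. Ambrosio, L., Stra, F., Trevisan, D., "A PDE approach to a 2-dimensional matching problem," Probab. Theory Related Fields, Vol. 173 (2019), 433-477.

3. Ball, K. M., Prodromou, M., "A sharp combinatorial version of Vaaler's theorem," Bull. London Math. Soc., Vol. 41 (2009), 853-858.

4. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. K., "Learnability and the Vapnik-Chervonenkis dimension," J. ACM, Vol. 36 (1989), 929-965.

5. Bochkarev, S. V., "Absolute convergence of Fourier series with respect to complete orthonormal systems," Russian Math. Surveys, Vol. 27, No. 2 (1972).

6. Carl, B., Pajor, A., "Gelfand numbers of operators with values in a Hilbert space," Invent. Math., Vol. 94 (1988), 479-504.

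7. Daniel, J. W., "On the approximate minimization of functionals," Univ. of Wisconsin, Technical Report No. 42 (1968).

8. Gluskin, E. D., "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," Math. USSR Sbornik, Vol. 64 (1989), 85-96.

9. Kashin, B. S., Meleshkina, A. V., "On the absolute convergence of Fourier series of functions of two variables in the space $C^{1,\omega}$," Math. Notes, Vol. 114 (2023), 635-638.

10. Kislyakov, S. V., "On absolutely divergent Fourier series" (in Russian), Zap. Nauchn. Sem. POMI, Vol. 537 (2024), 94-103.

11. Kwapień, S., Pełczyński, A., "Absolutely summing operators and translation-invariant spaces of functions on compact abelian groups," Math. Nachr., Vol. 94 (1980), 303-340.

12. Litvak, A. E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N., "Smallest singular value of random matrices and geometry of random polytopes," Adv. Math., Vol. 195 (2005), 491-523.

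13. Lovett, S., Meka, R., "Constructive discrepancy minimization by walking on the edges," SIAM J. Comput., Vol. 44 (2015), 1573-1582.

14. Mityagin, B. S., "On the absolute convergence of the series of Fourier coefficients" (in Russian), Dokl. Akad. Nauk SSSR, Vol. 157 (1964), 1047-1050.

15. Naszódi, M., "Approximating a convex body by a polytope using the epsilon-net theorem," Discrete Comput. Geom., Vol. 61 (2019), 686-693.

16. Nemirovski, A., Roos, C., Terlaky, T., "On maximization of quadratic form over intersection of ellipsoids with common center," Math. Programming, Vol. 86 (1999), 463-473.

17. Prékopa, A., "On logarithmic concave measures and functions," Acta Sci. Math. (Szeged), Vol. 34 (1973), 335-343.

18. Wainger, S., "Special trigonometric series in $k$-dimensions," Mem. Amer. Math. Soc., No. 59 (1965).
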